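# EXACT AUXILIARY FUNCTIONS FOR RANDOM 0–1 PROGRAMS: THE PROBABILITY OF EXACTNESS AND THE LAW OF THE LEAST PENALTY PARAMETER

Claude

*Autonomous unpublished manuscript*

For a convex program, the threshold of exactness of a sublinear penalty is the value of a polar function at a Lagrange multiplier. We find what replaces this rule for a class of problems whose Lagrange function has no saddle point: 0–1 programs with a fixed number of binding constraints and $n\to\infty$ independent columns with a common regular density. The probability that an auxiliary function satisfying a growth condition is exact converges to an explicit integral. The least exact penalty parameter has a limit law that depends on the distribution of the data only through the limiting Lagrange multiplier. For the maximum-norm penalty, the ratio of the thresholds of the linear relaxation and of the integer program is asymptotically uniform on $(0,1)$. Interior auxiliary functions and a class of nonlinear outer convolutions are also treated.

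*Keywords:* Exact auxiliary function; Exact penalty; Polar function; Random integer program; Poisson process

## 1 INTRODUCTION

Let $X_0$ be the feasible set, $\rho$ the optimal value and $X_*$ the solution set of the problem

$$P(f,g):\qquad f(x)\to\min\quad\text{subject to}\quad x\in X,\quad g(x)\le 0,$$

where $g$ takes values in $\mathbb R^m$. A function $M$ is *exact* on a set $Y$, $X_0\subseteq Y\subseteq X$, if its set of minimizers on $Y$ is $X_*\ne\emptyset$.

Exact penalty functions go back to Eremin [10] and Zangwill [20]. Evtushenko, Rubinov and Zhadan [11] studied the wider class

$$M(x,\eta)=\varphi\big(f(x)-\eta,\psi(g(x))\big),$$

where $\varphi$ and $\psi$ are outer and inner convolution functions and $\eta$ is an estimate of $\rho$. The basic question is for which parameters such a function is exact. If the Lagrange function has a saddle point with multiplier $\lambda$, then the penalty function $f+\tau\psi(g)$ is exact for $\tau>\psi^0(\lambda)$, where

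$$\psi^0(\lambda)=\sup\{\langle\lambda,v\rangle/\psi(v):\ \psi(v)>0\}$$

is the polar function. Nonconvex problems often have no such saddle point. In [11] it is replaced by a saddle point of a more general function, such as a maximum of $m+1$ Lagrange functions, and the size of the resulting threshold is left open.

For mixed-integer linear and convex quadratic programs with rational data, a finite exact parameter exists [12] and can be chosen of polynomial encoding length [13]. Finding the least one is NP-hard for binary quadratic reformulations [1]. Peng, Kasimbeyli, Flores-Bazán and Yao [17] express the least parameter through the angle of a cone generated by the image of the problem, which requires knowledge of that image. The work on random 0–1 programs [2, 5, 6, 9, 15] bounds the duality gap and studies approximate saddle points. We know of no previous limit law for the threshold of exactness.

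We obtain such laws for the problem

$$X=\{0,1\}^n,\qquad f(x)=\sum_{j=1}^n c_jx_j,\qquad g(x)=\sum_{j=1}^n a_jx_j-nb. \tag{1}$$

Here $m$ and $b$ are fixed, and the columns $(c_j,a_j)$ are independent with a common density. We assume that the limiting Lagrange multiplier $\lambda=(\lambda^1,\dots,\lambda^m)$ is positive and that the density is regular. The precise conditions are (A1)–(A3) below; they cover the uniform knapsack model of [9, 15] with equal capacities.

Let $\psi\ge0$ be sublinear and vanish exactly on $\mathbb R^m_-$. We prove that

$$\lim_{n\to\infty}\mathsf P\big(f+\tau\psi(g)\text{ is exact}\big)=\left(\lambda^1\cdots\lambda^m\int_{\mathbb R^m}e^{\langle\lambda,v\rangle-\tau\psi(v)}\,dv\right)^{-1}. \tag{2}$$

The limit is positive precisely when $\tau>\psi^0(\lambda)$. So the classical polar function still marks the onset of exactness, and the least exact parameter is bounded in probability. However, the limit is less than one for every $\tau$, and the limit law of the least parameter has infinite mean.

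Formula (2) is a special case of Theorem 4.1, which also covers the interior and common convolution functions of [11]. It shows, for example, that quadratic penalties become exact at parameters of order $n/\log n$.

The proof describes the image of the problem near the optimal value as a mixed Poisson process. The reduction to columns with small reduced costs follows the idea of [9, 15]. The use of factorial moments for random subset sums comes from number partitioning [4, 7]. The integral in Theorem 4.1 is a continuous form of the collision probability of Moulton and Jiang [16].

Section 2 describes the model and reduces it to a core with independent data. Section 3 proves the Poisson limit. Section 4 contains the main theorems and examples, and Section 5 deals with nonlinear outer convolutions.

## 2 THE RANDOM PROBLEM AND ITS CORE

We write $|\cdot|$ for the Euclidean norm and $C$ for positive constants independent of $n$. An event holds *with high probability* (w.h.p.) if its probability tends to one.

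Let $p$ be the density of a column $(c,a)\in\mathbb R^{1+m}$, and put

$$p_{t,\omega}(a)=p(t-\langle\omega,a\rangle,a).$$

The following conditions are assumed for problem (1) throughout.

**(A1)** $p(z)\le Ce^{-|z|/C}$ for all $z$.

**(A2)** There is a vector $\lambda$ with positive coordinates such that $\mathsf E\big[a\,1\{c+\langle\lambda,a\rangle<0\}\big]=b$.

**(A3)** $\sigma:=2\int p_{0,\lambda}>0$, and for some $\gamma\in(0,1]$ and all $(t,\omega)$ near $(0,\lambda)$,
$$\|p_{t,\omega}-p_{0,\lambda}\|_{L^1}\le C(|t|+|\omega-\lambda|)^\gamma .$$

Condition (A2) says that all constraints are binding in the limit. The other two conditions are mild.

**Proposition 2.1.** *Let $p$ be log-concave and let the hyperplane $c+\langle\lambda,a\rangle=0$ meet the interior of its support. Then (A1) and (A3) hold.*

*Proof.* (A1) is a standard property of log-concave densities. Let $(c_0,a_0)$ be an interior point of the support on the hyperplane. Near this point $p$ is bounded away from zero, so $\sigma>0$.

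Put $\delta=|t|+|\omega-\lambda|$, $\varepsilon=\delta^{1/2}$, $\ell_0(a)=-\langle\lambda,a\rangle$ and $\ell_1(a)=t-\langle\omega,a\rangle$. Let $\delta$ be small, $|a|\le\delta^{-1/4}$ and $a'=(1-\varepsilon)a+\varepsilon a_0$. For $i,k\in\{0,1\}$ we have

$$(\ell_k(a'),a')=(1-\varepsilon)(\ell_i(a),a)+\varepsilon(c',a_0),\qquad |c'-c_0|\le2\delta^{1/4}.$$

Since $p$ is log-concave and bounded,

$$\min(p_{0,\lambda},p_{t,\omega})(a')\ge(1-C\varepsilon)\max(p_{0,\lambda},p_{t,\omega})(a).$$

Integrate in $a$ and use (A1) for $|a|>\delta^{-1/4}$. This gives (A3) with $\gamma=1/2$. $\square$

**Example 2.1.** Conditions (A1)–(A3) hold for the uniform density on $[-1,0]\times[0,1]^m$ if $b^1=\dots=b^m\in(0,1/2)$. Indeed, by symmetry and continuity (A2) has a solution with equal coordinates. They hold for the standard Gaussian density if all $b^i<0$ and $|b|<(2\pi)^{-1/2}$, since (A2) then reads $b=-\lambda/\sqrt{2\pi(1+|\lambda|^2)}$.

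We shall use the *local limit theorem* [3, Theorem 19.1]. For independent identically distributed vectors with a bounded density and finite second moments, the densities of the centered normalized sums converge to the Gaussian density uniformly, and hence in $L^1$.

For an $m$-element set $B$ of indices, let $A_B$ be the matrix with columns $a_j$, $j\in B$. Define $\omega_B$ by the equations $c_j+\langle\omega_B,a_j\rangle=0$, $j\in B$, and put $r_j=c_j+\langle\omega_B,a_j\rangle$. Almost surely $A_B$ is invertible and $r_j\ne0$ for $j\notin B$.

**Definition 2.1.** The set $B$ is a *regular basis* for a right-hand side $\bar b$ if $|\omega_B-\lambda|\le n^{-1/3}$ and

$$\xi_B:=A_B^{-1}\Big(\bar b-\sum_{r_j<0}a_j\Big)\in(0,1)^m .$$

Its *core* is the set of pairs $(\sigma n|r_j|,\ \operatorname{sign}(r_j)a_j)$ with $j\notin B$ and $\sigma n|r_j|\le L:=\log^3n$. The *local data* consist of $A_B$, $\xi_B$ and the core.

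For large $n$ the vector $\omega_B$ of a regular basis is positive. By complementary slackness, the linear relaxation then has a unique solution, equal to $\xi_B$ on $B$ and to $1\{r_j<0\}$ elsewhere. So there is at most one regular basis. If there is none, we give the local data a dummy value.

Put

$$q(y)=\big(p_{0,\lambda}(y)+p_{0,\lambda}(-y)\big)/\sigma .$$

This is a bounded symmetric probability density with exponential tails. Consider the following independent objects:

- a matrix $A=(a_1,\dots,a_m)$ with density proportional to $(\det A)^2\prod_i p_{0,\lambda}(a_i)$;
- a uniform vector $\xi\in(0,1)^m$;
- the points $\Gamma_1<\Gamma_2<\cdots$ of a unit-rate Poisson process on $(0,\infty)$;
- vectors $y_1,y_2,\dots$ with density $q$.

**Proposition 2.2.** *A regular basis for $nb$ exists w.h.p. The total variation distance between its local data and $\big(A,\xi,\{(\Gamma_i,y_i):\Gamma_i\le L\}\big)$ tends to zero.*

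*Proof.* 1. Let $U$ be uniform on $Q=[-n^{1/4},n^{1/4}]^m$ and independent of the columns. We first show that $nb$ may be replaced by $nb+U$.

By (A3), the half-space $c+\langle\lambda,a\rangle<0$ contains a closed ball of positive probability. Let $I$ be the set of indices of the columns in this ball. For large $n$ these columns have $r_j<-1/C$ whenever $|\omega_B-\lambda|\le n^{-1/3}$. They therefore belong neither to a regular basis nor to its core.

Condition on $I$ and on all other columns. The local data are then a function of $\bar b-\sum_{j\in I}a_j$. W.h.p. $I$ has at least $n/C$ elements. By the local limit theorem, a shift of size $O(n^{1/4})$ changes the law of this sum by $o(1)$ in total variation. From now on $\bar b=nb+U$.

2. We prove existence. Put $G(\omega)=\mathsf E[a\,1\{c+\langle\omega,a\rangle<0\}]-b$. For small $\theta\in\mathbb R^m$, (A2) and (A3) give

$$\langle G(\lambda+\theta),\theta\rangle=-\int_0^1\!\!\int\langle\theta,a\rangle^2p_{0,\lambda+s\theta}(a)\,da\,ds\le-|\theta|^2/C .$$

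The concave dual function $\sum_j\min(0,c_j+\langle\omega,a_j\rangle)-\langle\omega,\bar b\rangle$ has the supergradient

$$nG_n(\omega)=\sum_ja_j1\{c_j+\langle\omega,a_j\rangle<0\}-\bar b .$$

Half-spaces form a Vapnik–Chervonenkis class and $\mathsf E|a|^2<\infty$. Hence $\sup_\omega|G_n-G|=O(n^{-1/2})$ in probability [19, Sections 2.5–2.6].

So w.h.p. $\langle G_n(\lambda+\theta),\theta\rangle<0$ for all $|\theta|=n^{-1/3}$. The maximizers of the dual function then form a nonempty polytope within distance $n^{-1/3}$ of $\lambda$. A vertex of this polytope equals some $\omega_B$. The optimality condition gives $\xi_B\in[0,1]^m$, and the boundary of the cube has probability zero.

3. Fix $B=\{1,\dots,m\}$ and write $\omega=\omega_B$, $s=\sum_{r_j<0}a_j$. On the space of the columns and of $\xi\in(0,1)^m$ define

$$d\nu=\binom nm\frac{|\det A_B|}{\operatorname{vol}Q}\,1\{|\omega-\lambda|\le n^{-1/3}\}\,d\mathsf P\,d\xi,\qquad d\mu=1\{s+A_B\xi-nb\in Q\}\,d\nu .$$

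Use the symmetry of the columns, the uniqueness of the regular basis and the substitution $U=s+A_B\xi-nb$. They show that $\mu$ gives the joint law of $U$ and the local data on the event that a regular basis exists. In particular, the mass of $\mu$ is $1-o(1)$.

Given $\omega$, replace each core column by an independent column conditioned to lie outside the core. Let $s'$ be the resulting value of $s$. Under $\nu$ and given $\omega$, the vector $s'$ is independent of $A_B$, $\xi$ and the original core.

Outside an event of probability $O(\exp(-n^{1/30}))$, the core has at most $n^{1/20}$ elements, and all old and new columns have norm at most $n^{1/20}$. In that case

$$|s+A_B\xi-s'|\le n^{1/8}.$$

By the Cauchy–Schwarz inequality, the exceptional event has $\nu$-measure $o(1)$.

Let $Q_k$ be the cube $Q$ with each face moved inwards by $kn^{1/8}$, and put $d\mu'=1\{s'-nb\in Q_1\}\,d\nu$. Outside the exceptional event, this indicator lies between $1\{U\in Q_2\}$ and $1\{U\in Q\}$. Therefore

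$$\|\mu-\mu'\|\le o(1)+\mathsf P(U\notin Q_2)=o(1).$$

4. Under $\mu'$ and given $\omega$, the objects $A_B$, $\xi$ and the core are independent, and $\xi$ is uniform. The substitution $c_j=-\langle\omega,a_j\rangle$, $j\in B$, has Jacobian $|\det A_B|$. So the conditional density of $A_B$ is proportional to $(\det A_B)^2\prod_j p_{0,\omega}(a_j)$. By (A1) and (A3) it tends to the density of $A$ in $L^1$.

The core is formed by $n-m$ independent trials with success probability $O(L/n)$. It is thus within $O(L^2/n)$ in total variation of the Poisson process on $[0,L]\times\mathbb R^m$ with intensity

$$\frac{n-m}{\sigma n}\big(p_{t/(\sigma n),\omega}(y)+p_{-t/(\sigma n),\omega}(-y)\big).$$

By (A3) this intensity differs from $q(y)$ by $O(Ln^{-\gamma/3})$ in $L^1$. All these estimates are uniform in $\omega$. $\square$

For the regular basis of (1), write $\lambda_n=\omega_B$, and let $d_n$ be the value of the linear relaxation. The unique solution of the relaxation is fractional, so w.h.p. the Lagrange function of (1) has no saddle point.

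For $x\in X$, let $S$ be the set of $j\notin B$ with $x_j\ne1\{r_j<0\}$. Then

$$f(x)+\langle\lambda_n,g(x)\rangle=d_n+\sum_{j\in S}|r_j|,\qquad g(x)=\sum_{j\in S}\operatorname{sign}(r_j)a_j+A_B(x_B-\xi_B). \tag{3}$$

## 3 THE IMAGE OF THE PROBLEM NEAR THE OPTIMAL VALUE

We first count the sets $S$ of a given cost. Fix positive numbers $\Gamma_i$ with $\Gamma_i/i\to1$, and put $\Gamma(S)=\sum_{i\in S}\Gamma_i$ for finite $S\subset\mathbb N$. If $F$ is continuous and $|F(s)|\le Ce^{-s/2}$, then

$$\beta\sum_iF(\beta\Gamma_i)\to\int_0^\infty F(s)\,ds\qquad(\beta\to0). \tag{4}$$

The convergence is uniform over equicontinuous families with a common bound of this form.

Let $w(s)=1/(1+e^s)$. Under the measure $\mathsf P_\beta$, include each $i$ in $S$ independently with probability $w(\beta\Gamma_i)$. Thus

$$\mathsf P_\beta(S)=e^{-\beta\Gamma(S)}/\Xi,\qquad \Xi=\prod_i(1+e^{-\beta\Gamma_i}).$$

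Put

$$T=\mathsf E_\beta\Gamma(S),\qquad u(S)=\beta(\Gamma(S)-T),\qquad V=\mathsf E_\beta u(S)^2,\qquad \mathcal N=\frac{\Xi e^{\beta T}}{\sqrt{2\pi V}} .$$

By (4),

$$\beta\log\Xi\to\frac{\pi^2}{12},\qquad\beta^2T\to\frac{\pi^2}{12},\qquad\beta V\to\frac{\pi^2}6,\qquad\beta\log\mathcal N\to\frac{\pi^2}6. \tag{5}$$

For a tuple $(S_1,\dots,S_l)$ and a nonempty $P\subseteq\{1,\dots,l\}$, let $n_P$ be the number of indices that belong to $S_k$ exactly when $k\in P$. If the sets are independent with law $\mathsf P_\beta$, then

$$\beta\,\mathsf E_\beta n_P\to\alpha_P:=\int_0^\infty w^{|P|}(1-w)^{l-|P|}\,ds>0 .$$

Call the tuple *typical* if $|n_P-\mathsf E_\beta n_P|\le\beta^{-3/4}$ for every $P$.

**Lemma 3.1.** *The following assertions hold as $\beta\to0$.*

*(a) For a bounded interval $I$, the number of sets with $u(S)\in I$ is $\mathcal N\big(\int_Ie^u\,du+o(1)\big)$.*

*(b) For fixed $l$, $k$ and $R$, the number of atypical $l$-tuples with all $u(S_i)\le R$ is $o(\beta^k\mathcal N^l)$.*

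*(c) Uniformly in $t\in\mathbb R$,*
$$\sum_{S\ne\emptyset,\ u(S)\in[t-1,t]}|S|^{-m/2}\le Ce^t\beta^{m/2}\mathcal N .$$

*Proof.* For every $F\ge0$,

$$\sum_SF(S)=\mathcal N\sqrt{2\pi V}\ \mathsf E_\beta\big[e^{u(S)}F(S)\big]. \tag{6}$$

Each $n_P$ is a sum of independent Bernoulli variables with total mean $O(1/\beta)$. By the Chernoff bound, a tuple is atypical with probability at most $C\exp(-\beta^{-1/2}/C)$. Together with (6), this gives (b).

Let $\chi$ be the characteristic function of $u(S)$, and let $w_i=w(\beta\Gamma_i)$. For $\theta$ in a fixed bounded interval and small $\beta$,

$$|\chi(\theta)|\le\exp\Big(-2\sum_iw_i(1-w_i)\sin^2(\theta\beta\Gamma_i/2)\Big)\le\exp\big(-\theta^2/(C\beta)\big).$$

The second inequality follows from (4) for the functions $w(s)(1-w(s))\theta^{-2}\sin^2(\theta s/2)$. Their integrals extend to a positive continuous function of $\theta\in\mathbb R$. By Lyapunov's central limit theorem, $\chi(\theta/\sqrt V)\to e^{-\theta^2/2}$.

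Let $F$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion shows that $\sqrt{2\pi V}\,\mathsf E_\beta F(u-t)$ is bounded uniformly in $t$ and tends to $\int F$ for $t=0$. The indicator of an interval lies between two such functions with arbitrarily close integrals [18]. Hence

$$\sqrt{2\pi V}\,\mathsf P_\beta(u\in I)\to\operatorname{length}(I),\qquad\sqrt V\,\mathsf P_\beta(u\in[t-1,t])\le C .$$

The first relation, (6) and a subdivision of $I$ give (a). For (c), apply (6) and the second relation to the typical sets, for which $|S|\ge1/(C\beta)$. Apply the Chernoff bound to the other sets. $\square$

The relevant scale in the image space is

$$N=N_n=\frac{\pi^2\sigma n}{6m\log n}.$$

**Theorem 3.1.** *There are random numbers $\zeta_n$, on a possibly enlarged probability space, such that $\zeta_n-d_n\to0$ in probability and the point processes $\Pi_n$ formed by the points*

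$$(u,v)=N\big(f(x)+\langle\lambda_n,g(x)\rangle-\zeta_n,\ g(x)\big),\qquad x\in X,$$

*have the following properties.*

*(i) $\Pi_n$ converges in distribution, in the vague topology on $\mathbb R^{1+m}$, to a process $\Pi$. Given a certain bounded random variable $Z>0$, the process $\Pi$ is Poisson with intensity $Ze^u\,du\,dv$.*

*(ii) For all $\varepsilon,R>0$,*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathsf P\big(\Pi_n\text{ has a point with }u\le-K,\ u+\varepsilon|v|\le R\big)=0 .$$

*Proof.* 1. By Proposition 2.2 we may assume that w.h.p. the local data equal $(A,\xi,\{(\Gamma_i,y_i):\Gamma_i\le L\})$. Almost surely $\Gamma_i/i\to1$, and the set

$$\Delta=\{A(e-\xi):e\in\{0,1\}^m\}$$

consists of $2^m$ distinct nonzero vectors. Let $\beta=\beta_n$ be the least positive solution of

$$\mathcal N\beta^{m/2}=\tilde N^m,\qquad\text{where }\tilde N=\beta\sigma n. \tag{7}$$

By (5) and continuity, this solution exists for large $n$, and $\beta\sim\pi^2/(6m\log n)$. Thus $\tilde N/N\to1$ and $T=O(\log^2n)$.

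Put $\zeta_n=d_n+T/(\sigma n)$ and $y(S)=\sum_{i\in S}y_i$. Consider the points

$$\big(u(S),\ \tilde N(y(S)+z)\big),\qquad S\subset\mathbb N\text{ finite},\quad z\in\Delta. \tag{8}$$

For fixed $R$ we eventually have $T+R/\beta<L$. By (3), the points (8) then coincide w.h.p. with those of $(\tilde N/N)\Pi_n$ in the half-space $u\le R$.

It therefore suffices to prove (i) and (ii) for the points (8). We do this conditionally on $(\Gamma_i)$ and $\Delta$, with a limit that does not depend on them. Bounded convergence then removes the conditioning.

2. Fix bounded intervals $I_k$ and bounded boxes $W_k\subset\mathbb R^m$, $k=1,\dots,l$. The corresponding factorial moment is

$$\sum\mathsf P\big(\tilde N(y(S_k)+z_k)\in W_k,\ k=1,\dots,l\big). \tag{9}$$

The sum is over tuples of distinct pairs $(S_k,z_k)$ with $u(S_k)\in I_k$. For large $n$, only tuples of distinct nonempty sets contribute. Indeed, $u(\emptyset)\to-\infty$, and $\tilde N|z-z'|\to\infty$ for $z\ne z'$.

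3. We show that atypical tuples contribute $o(1)$. Suppose that the indicator vectors of $S_1,\dots,S_l$ have rank $l'$. After reordering, the first $l'$ of them form a basis of their span.

This basis has a nonsingular $l'\times l'$ submatrix with integer entries. Condition on the vectors $y_i$ outside its columns. It follows that $(y(S_1),\dots,y(S_{l'}))$ has density at most $\|q\|_\infty^{l'}$. The probability in (9) is thus at most $C\tilde N^{-ml'}$. By Cramer's rule, the basis determines the remaining sets up to a number of choices depending only on $l$.

The basis is an atypical $l'$-tuple. For $l'=l$ this is our assumption. For $l'<l$, note that all the numbers $n_P$ of a typical tuple are positive. If a linear combination of its indicators is a 0–1 vector, then all coefficients are 0 or 1, and at most one equals 1. So the span of a typical tuple contains no further indicator of a nonempty set.

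By Lemma 3.1(b) and (7), the contribution of rank $l'$ is at most

$$C\tilde N^{-ml'}\,o\big(\beta^{ml'/2}\mathcal N^{l'}\big)=o(1).$$

4. Consider any sequence of typical tuples. Split each $\sqrt\beta\,y(S_k)$ into the sum over the indices that belong to $S_k$ alone and a remainder $R_k$. The first parts are independent of each other and of $(R_k)$. If $\phi_k$ are their densities, the joint density of $(\sqrt\beta\,y(S_k))_k$ at $(t_k)_k$ equals

$$\mathsf E\prod_k\phi_k(t_k-R_k).$$

By the local limit theorem, each $\phi_k$ converges uniformly to a Gaussian density. The vector $(R_k)$ converges in law to a Gaussian vector. So the joint density converges locally uniformly to a centered Gaussian density. If $\Sigma$ is the covariance of $q$, the limiting covariance has diagonal blocks $\Sigma\int w$ and off-diagonal blocks $\Sigma\int w^2$.

This is the law of $(G_0+G_k)_{k=1}^l$, where the $G_k$ are independent centered Gaussian vectors, $G_0$ has covariance $\Sigma\int w^2$, and the others have covariance $\Sigma\int w(1-w)$. Let $\phi$ be the density of $G_1$. The limiting density at the origin is $\mathsf E\,\phi(G_0)^l$.

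Hence, uniformly over typical tuples, the probability in (9) equals

$$(\beta^{m/2}\tilde N^{-m})^l\Big(\mathsf E\,\phi(G_0)^l\prod_k\operatorname{vol}W_k+o(1)\Big).$$

Put $Z=2^m\phi(G_0)$. By Lemma 3.1(a), (b) and (7), the sum (9) tends to

$$\mathsf EZ^l\prod_k\int_{I_k\times W_k}e^u\,du\,dv .$$

These are the factorial moments of $\Pi$. Since $Z$ is bounded, the joint laws of the counts of $\Pi$ in bounded boxes are determined by their moments. This proves (i).

5. For $S\ne\emptyset$ the density of $y(S)$ is at most $C|S|^{-m/2}$, by the local limit theorem. Let $k\ge0$. By Lemma 3.1(c) and (7), the expected number of points (8) with

$$S\ne\emptyset,\qquad u\in[-k-1,-k],\qquad u+\varepsilon|v|\le R$$

is at most $Ce^{-k}(R+k+1)^m\varepsilon^{-m}$. This bound is summable in $k$. For $S=\emptyset$ we have $u+\varepsilon|v|=-\beta T+\varepsilon\tilde N|z|\to\infty$. This proves (ii). $\square$

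## 4 THE PROBABILITY OF EXACTNESS

Let either $D=\mathbb R^m$ and $Y=X$, or $D=\mathbb R^m_-$ and $Y=X_0$. The second case corresponds to interior convolution functions. For a continuous function $\psi:D\to\mathbb R$, consider

$$M_n(x)=f(x)+\psi(Ng(x))/N,\qquad x\in Y. \tag{10}$$

If $\psi$ is positively homogeneous of degree one, then $M_n=f+\psi(g)$. Put

$$h(v)=\psi(v)-\langle\lambda,v\rangle\quad(v\in D),\qquad h_0(v)=-\langle\lambda,v\rangle\quad(v\in\mathbb R^m_-),$$

and extend both functions by $+\infty$.

**Theorem 4.1.** *Let (A1)–(A3) hold.*

*(i) Suppose that $h(v)\ge\varepsilon|v|-C$ for some $\varepsilon>0$ and all $v$. Then the probability that $M_n$ is exact on $Y$ tends to*

$$J(\psi)=\int_{\mathbb R^m_-}\left(\int_{\mathbb R^m}\max\big\{e^{h(v)-h(v')},\,e^{h_0(v)-h_0(v')}\big\}\,dv'\right)^{-1}dv>0. \tag{11}$$

*Moreover, $\rho-d_n\to0$ in probability, and $f(x)-\rho\to0$ in probability for the minimizer $x$ of $M_n$, which is unique w.h.p.*

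*(ii) If $\int e^{-h}=\infty$, then the probability of exactness tends to zero.*

*Proof.* (i) In the coordinates of Theorem 3.1, the minimizers of $M_n$ correspond to the points of $\Pi_n$ that minimize

$$u+h(v)+\langle\lambda-\lambda_n,v\rangle. \tag{12}$$

The solutions of (1) correspond to the same expression with $h_0$ in place of $h$. Since $\lambda$ is positive, $h_0$ also satisfies the growth condition. Since $|\lambda_n-\lambda|\le n^{-1/3}$ w.h.p., the last term of (12) does not affect that condition after $\varepsilon$ is decreased.

Given $Z$, the finite values of $u+h(v)$ on $\Pi$ form a Poisson process on $\mathbb R$ with intensity $Z\big(\int e^{-h}\big)e^t\,dt$. So $u+h(v)$ has a unique minimizer on $\Pi$, and so does $u+h_0(v)$.

Fix $\delta>0$. Choose $R$ such that both minima are less than $R$ with probability at least $1-\delta$. By Theorem 3.1(ii) and the growth condition, there is a bounded box with the following property. For large $n$, with probability at least $1-\delta$, it contains every point of $\Pi_n$ at which either version of (12) is at most $R$. Enlarge the box so that the same holds for $\Pi$.

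By Theorem 3.1(i) and Skorokhod's representation, we may assume that the finitely many points of $\Pi_n$ in the box converge to those of $\Pi$. Almost surely no point of $\Pi$ lies on the boundary of the box or has a zero coordinate of $v$. The values (12) at these points therefore converge.

Letting $\delta\to0$, we conclude that w.h.p. both minimizers for $\Pi_n$ exist and are unique, and that they are bounded in probability. The probability that they coincide tends to the corresponding probability for $\Pi$. At both minimizers $f-\zeta_n=(u-\langle\lambda_n,v\rangle)/N\to0$, which proves the last assertion of (i).

It remains to compute the probability for $\Pi$. A point $(u,v)$ with $v\le0$ is a common minimizer if and only if there is no point $(u',v')$ with

$$u'<u+\max\{h(v)-h(v'),\,h_0(v)-h_0(v')\}.$$

This region has mass $Ze^uH(v)$, where $H(v)$ is the inner integral in (11). By the Mecke formula [14, Theorem 4.1], the conditional probability of a common minimizer is

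$$\int_{\mathbb R^m_-}\int_{\mathbb R}Ze^u\exp\big(-Ze^uH(v)\big)\,du\,dv=\int_{\mathbb R^m_-}\frac{dv}{H(v)} .$$

(ii) As above, the point of $\Pi_n$ that corresponds to the solution of (1) is bounded in probability. Choose $t$ such that, for large $n$, the value (12) at this point exceeds $t+1$ with probability at least $1-\delta$.

The open set $\{u+h(v)<t,\ v\in\operatorname{int}D\}$ has infinite mass. Some bounded open part of it therefore contains a point of $\Pi$ with probability greater than $1-\delta$. The same holds for $\Pi_n$ with large $n$. At such a point $M_n$ is smaller than at the solution. Hence the upper limit of the probability of exactness is at most $2\delta$. $\square$

If $D=\mathbb R^m$, then $H(v)>e^{h_0(v)}\int e^{-h_0}$, and so $J(\psi)<1$.

Suppose in addition that $\psi=0$ on $\mathbb R^m_-$. Then $H(v)=e^{h_0(v)}\int e^{-h}$, and (11) becomes

$$J(\psi)=\left(\lambda^1\cdots\lambda^m\int_{\mathbb R^m}e^{\langle\lambda,v\rangle-\psi(v)}\,dv\right)^{-1}. \tag{13}$$

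**Definition 4.1.** A *penalty of degree* $\kappa\ge1$ is a convex function $\psi:\mathbb R^m\to\mathbb R_+$ that is positively homogeneous of degree $\kappa$ and vanishes exactly on $\mathbb R^m_-$. Its *least exact parameter* is

$$\tau_n=\inf\{\tau>0:\ f+\tau\psi(g)\text{ is exact on }X\}.$$

**Theorem 4.2.** *Let (A1)–(A3) hold and let $\psi$ be a penalty of degree $\kappa$. Then $\tau_n/N^{\kappa-1}$ converges in distribution to the law with the continuous distribution function*

$$F_\psi(\tau)=\left(\lambda^1\cdots\lambda^m\int_{\mathbb R^m}e^{\langle\lambda,v\rangle-\tau\psi(v)}\,dv\right)^{-1}.$$

*If $\kappa>1$, then $F_\psi(\tau)>0$ for all $\tau>0$. If $\kappa=1$, then $F_\psi(\tau)>0$ if and only if $\tau>\psi^0(\lambda)$, and the limit law has infinite mean.*

*Proof.* Put $\tau_0=\psi^0(\lambda)$ for $\kappa=1$ and $\tau_0=0$ for $\kappa>1$. We first check the growth condition for $h=\tau\psi-\langle\lambda,\cdot\rangle$ with $\tau>\tau_0$.

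Take $0<\delta<\min_i\lambda^i$. The closed cone $\{\langle\lambda,v\rangle\ge-\delta|v|\}$ meets $\mathbb R^m_-$ only at the origin, so $\psi(v)\ge|v|^\kappa/C$ on it. Outside the cone $h(v)\ge\delta|v|$. This settles the case $\kappa>1$. For $\kappa=1$, it shows that the supremum defining $\psi^0(\lambda)$ is finite and attained, and on the cone $h\ge(\tau-\tau_0)\psi\ge(\tau-\tau_0)|v|/C$.

By (13), the function $f+\tau N^{\kappa-1}\psi(g)$ is exact with limiting probability $F_\psi(\tau)$ for every $\tau>\tau_0$. By dominated convergence, $F_\psi$ is continuous on $(\tau_0,\infty)$ and tends to one at infinity.

At $\tau=\tau_0$ the integral diverges. This is clear for $\kappa>1$. For $\kappa=1$, the function $h$ is Lipschitz and vanishes on a ray, so it is bounded on a set of infinite volume. By monotone convergence, $F_\psi(\tau)\to0$ as $\tau\downarrow\tau_0$. Since exactness is preserved when $\tau$ increases, convergence in distribution follows.

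Finally, let $\kappa=1$. Sublinearity gives $\psi(v)\le\psi(v_+)\le C\|v_+\|_1$. Hence $F_\psi(\tau)\le\prod_i\big(1-\lambda^i/(C\tau)\big)$ for large $\tau$, by (15) below. So $1-F_\psi$ is not integrable. $\square$

The following examples give the limits in closed form.

**Example 4.1.** Let $\psi(v)=\|v_+\|_\infty$ and $\Lambda=\|\lambda\|_1$. The integral of $\lambda^1\cdots\lambda^me^{\langle\lambda,v\rangle}$ over $\{\max_iv^i\le t\}$ is $e^{\Lambda t}$. Therefore

$$F_\psi(\tau)=\Big(1+\int_0^\infty\Lambda e^{(\Lambda-\tau)t}\,dt\Big)^{-1}=\Big(1-\frac{\|\lambda\|_1}{\tau}\Big)_+ . \tag{14}$$

Since $\lambda_n\to\lambda$, the ratio $\|\lambda_n\|_1/\tau_n$ converges to the uniform law on $(0,1)$. Its numerator is the threshold of exactness for the linear relaxation. Thus a penalty parameter equal to $k>1$ times this computable threshold solves the integer program with limiting probability $1-1/k$. This holds for every fixed $m$ and every distribution satisfying (A1)–(A3).

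**Example 4.2.** For $\psi(v)=\|v_+\|_1$ the integral factorizes, and

$$F_\psi(\tau)=\prod_{i=1}^m\Big(1-\frac{\lambda^i}{\tau}\Big)_+ . \tag{15}$$

For $\psi(v)=\|v_+\|_k$ with $1\le k\le\infty$, the function $F_\psi$ lies between (14) and (15). Hence $1-F_\psi(\tau)\sim\|\lambda\|_1/\tau$ as $\tau\to\infty$ for all these norms.

**Example 4.3.** For the quadratic penalty $\psi(v)=|v_+|^2$, the ratio $\tau_n/N$ has the limiting distribution function

$$\prod_{i=1}^m\Big(1+\lambda^i\int_0^\infty e^{\lambda^it-\tau t^2}\,dt\Big)^{-1}.$$

**Example 4.4.** Let $\psi(v)=\max_{0\le k\le l}\langle\omega_k,v\rangle$ with fixed $\omega_k\in\mathbb R^m_+$. This gives the auxiliary function (20) of [11].

If $\lambda$ is interior to the convex hull of the $\omega_k$, then Theorem 4.1(i) applies. Otherwise $h$ is Lipschitz and nonpositive on a ray, and Theorem 4.1(ii) applies. So a positive limiting probability requires at least $m+1$ fixed multipliers, the number used in [11, Theorem 2.1].

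For $\psi(v)=\max(0,\tau^1v^1,\dots,\tau^mv^m)$ with positive $\tau^i$, a rescaling of the coordinates in (14) gives the limit

$$\Big(1-\sum_{i=1}^m\lambda^i/\tau^i\Big)_+ . \tag{16}$$

**Example 4.5.** Let $m=1$ and $\psi(v)=\max(\alpha v,\tau v)$ with $0\le\alpha<\lambda<\tau$. Formula (11) gives

$$J=\int_0^\infty\left(\frac{e^{\lambda t}-1}{\lambda}+\frac1{\lambda-\alpha}+\frac{e^{(\lambda-\alpha)t}}{\tau-\lambda}\right)^{-1}dt .$$

The derivative of $J$ in $\alpha$ at $\alpha=0$ is a positive multiple of $\frac1{\tau-\lambda}-\frac1{2\lambda}$. Hence, for $\lambda<\tau<3\lambda$ and small $\alpha>0$, this common convolution function is exact with a higher limiting probability than the penalty function with the same slope $\tau$.

For the interior function $\psi(v)=\alpha v$ on $\mathbb R_-$, where $0<\alpha<\lambda$, the last term in the parentheses is absent. Then

$$J=\frac{\lambda-\alpha}{\alpha}\log\frac{\lambda}{\lambda-\alpha}.$$

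**Remark 4.1.** Formula (16) has an elementary averaged counterpart, in the spirit of the rising sun lemma and of generic calmness [8]. Let $X$ be any compact space, let $f$ and $g$ be continuous, and put

$$W(z)=\min_{x\in X}\Big[f(x)+\max_i\tau^i(g^i(x)-z^i)_+\Big].$$

Suppose that $W$ is differentiable at $z$ and that some minimizer violates $g(x)\le z$. Then an affine function with gradient $-\tau^ie_i$, for some $i$, touches $W$ from above at $z$ in the directions $\pm(1/\tau^1,\dots,1/\tau^m)$. Hence $-\sum_i\partial_iW(z)/\tau^i=1$.

The function $W$ is Lipschitz and nonincreasing. Let $z$ be a random right-hand side with a density, for which the problem is almost surely feasible. It follows that the probability of exactness is at least $1-\sum_i\bar\lambda^i/\tau^i$, where $\bar\lambda=-\mathsf E\nabla W(z)$. For finite $X$ equality holds, because $W$ is locally constant near almost every $z$ at which the penalty is exact. This argument gives no information about a fixed right-hand side or about general convolution functions.

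## 5 AUXILIARY FUNCTIONS WITH A NONLINEAR OUTER CONVOLUTION

We now consider functions in which an estimate of the optimal value plays the role of the penalty parameter:

$$M(x,\eta)=\vartheta(f(x)-\eta)+\psi(g(x)). \tag{17}$$

The functions (40) and (42) of [11] are of this form.

**Theorem 5.1.** *Let (A1)–(A3) hold and let $\psi$ be a penalty of degree one. Let $\vartheta:\mathbb R\to\mathbb R\cup\{+\infty\}$ be convex and nondecreasing. Assume that it is finite near a point $u_*$ and differentiable at $u_*$, with $s=\vartheta'(u_*)>0$. Let $\eta_n$ be estimates, possibly depending on the data, such that $\rho-\eta_n\to u_*$ in probability. Then*

$$\mathsf P\big(M(\cdot,\eta_n)\text{ is exact on }X\big)\to F_\psi(1/s).$$

*Proof.* By convexity, the difference quotients of $\vartheta$ between points close to $u_*$ are close to $s$.

Let $0<\tau<1/s$, and suppose that $f+\tau\psi(g)$ is exact. W.h.p. the one-sided derivatives of $\vartheta$ at $\rho-\eta_n$ lie in $(0,1/\tau)$. If $f(x)<\rho$, then

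$$\vartheta(\rho-\eta_n)-\vartheta(f(x)-\eta_n)\le\frac{\rho-f(x)}{\tau}<\psi(g(x)).$$

If $f(x)\ge\rho$ and $x\notin X_*$, then $f(x)>\rho$ or $\psi(g(x))>0$. In every case $M(x,\eta_n)>\vartheta(\rho-\eta_n)$, so (17) is exact. The lower limit of the probability is therefore at least $F_\psi(\tau)$.

Now let $\tau>\max(1/s,\psi^0(\lambda))$. Suppose that $X_0\ne\emptyset$ and that $f+\tau\psi(g)$ is not exact. Then it has an infeasible minimizer $x$, and $\rho-f(x)\ge\tau\psi(g(x))>0$. By Theorem 4.1(i), $\rho-f(x)\to0$ in probability. Hence, outside an event of probability $o(1)$,

$$\vartheta(\rho-\eta_n)-\vartheta(f(x)-\eta_n)\ge\frac{\rho-f(x)}{\tau}\ge\psi(g(x)),$$

and (17) is not exact. The upper limit of the probability is therefore at most $F_\psi(\tau)$.

The function $F_\psi$ is continuous and vanishes for $\tau\le\psi^0(\lambda)$, so the two bounds give the result. $\square$

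By Theorem 4.1(i), one may take $\eta_n=d_n-u_*$. This choice requires only the value of the linear relaxation.

**Example 5.1.** Let $\psi(v)=\|v_+\|_\infty$ and $t>0$. For $k>1$ and $\eta_n=d_n-t$, the function $(f-\eta_n)_+^k+\psi(g)$ is exact with limiting probability

$$\big(1-kt^{k-1}\|\lambda\|_1\big)_+ .$$

For $k>0$ and $\eta_n=d_n+t$, consider the function $(\eta_n-f)^{-k}+\psi(g)$, set equal to $+\infty$ where $f\ge\eta_n$. It is exact with limiting probability

$$\big(1-kt^{-k-1}\|\lambda\|_1\big)_+ .$$

**Remark 5.1.** The limit theorems give no rate of convergence, and the small parameter in the proof of Theorem 3.1 is only of order $1/\log n$. We do not treat a growing number of constraints, zero multipliers, discrete coefficients or continuous variables.
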